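\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bM}{\mathbf M}
\newcommand{\bF}{\mathbf F}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Matrix Rank Minimization in Polynomial Time\\ at Exactly the Degrees-of-Freedom Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
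\maketitle

\begin{abstract}
An $n\times m$ matrix of rank $r$ has $d=r(n+m-r)$ degrees of freedom. Xin and Wipf observed that with exactly $d$ Gaussian measurements their algorithm found a matrix of minimal rank in every trial, yet found the true matrix in only about a third of them. We prove that this behavior belongs to the problem itself. For every rank up to a constant fraction of the larger dimension, an algorithm running in time polynomial in the dimensions and the condition number solves the rank minimization problem from exactly $d$ measurements, with any prescribed probability below one. It finds the true matrix with probability bounded away from zero. For square matrices no decoder can make this probability tend to one, and under a natural prior the best possible probability is attained to any fixed accuracy in polynomial time. One further measurement removes the ambiguity. The main tool is a rank-blind, noise-stable continuation method whose failure probability with $d+k$ measurements is exponentially small in $\min(k,m)$, with constants independent of the dimensions.
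\end{abstract}

\section{Introduction}

Let $X_0\in\R^{n\times m}$ have rank $r$, and suppose that we observe $b=\A(X_0)\in\R^p$ for a known linear map $\A$. The natural estimate of $X_0$ solves
\begin{equation}\label{eq:rank}
\min_X\ \rank X\qquad\text{s.t. } b=\A(X).
\end{equation}
The matrices of rank $r$ form a manifold of dimension $d=r(n+m-r)$, so recovery requires $p\ge d$. Problem \eqref{eq:rank} is NP-hard in general. For Gaussian $\A$ and small rank, its nuclear norm relaxation needs about $3d$ measurements of a square matrix \cite{crpw,dgm}.

Xin and Wipf \cite{xw} asked how close to $d$ an efficient method can come. Their Bayesian algorithm BARM succeeded empirically up to the limit, and they went on to test $p=d$ exactly. In two such experiments it recovered $X_0$ in 30\% and 40\% of the trials. In the other trials it returned a different feasible matrix of essentially the same rank, and they suggested that several optimal solutions coexist at the limit. This raises two questions. Can \eqref{eq:rank} be solved in polynomial time without a single spare measurement? And is a success rate strictly between zero and one unavoidable there?

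We answer both in the affirmative. Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:alg} derives a continuation algorithm. Section~\ref{sec:prop} states its guarantees and their consequences at $p=d$. All proofs are in the Appendix. The main contributions are as follows.
\begin{itemize}
\item From $d+k$ Gaussian measurements, following one curve recovers $X_0$ except with probability $Ce^{-c\min(k,m)}$. The algorithmic phase transition therefore has a width of $O(1)$ measurements. The method does not use the rank and tolerates noise (Theorem~\ref{thm:main}).
\item From exactly $d$ measurements, \eqref{eq:rank} is solved in polynomial time with probability $1-\delta$ for any fixed $\delta>0$, and $X_0$ itself is found with probability at least an absolute constant. From $d+1$ measurements, $X_0$ is found with probability $1-\delta$ (Theorem~\ref{thm:limit}).
\item At $p=d$, the best success probability of any decoder for a random square matrix is bounded away from both zero and one. A polynomial-time decoder comes within $\delta$ of it (Theorem~\ref{thm:fail}).
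\end{itemize}

\section{Related Work}\label{sec:rel}

\subsection{General Non-Convex Methods}
Reweighted least squares \cite{mf} and normalized hard thresholding \cite{tw} outperform the nuclear norm in experiments. Guarantees for non-convex methods typically lose at least a constant factor. For example, a recent analysis of the Riemannian Gauss--Newton method uses $O(r(n+m)\kappa^2)$ measurements, where $\kappa$ is the condition number \cite{wcxy}. Exactly $d$ measurements suffice if they are designed as row and column sketches, in which case recovery is linear algebra \cite{wz}. That construction does not apply to an unstructured $\A$.

\subsection{Bayesian and Message Passing Methods}
The local minima theorem of \cite{xw} concerns rank one and block-diagonal $\A$. The closest algorithmic work to ours is that of Romanov and Gavish \cite{rg}. They combine approximate message passing (AMP) \cite{dmm} with the optimal singular value shrinker \cite{sn,gd}, observe a transition near $d$, and conjecture that the dimension bound is asymptotically tight. We use their fixed point equations with a smoothed shrinker. Bayesian phase diagrams appear in \cite{ssz,xmzk}, and state evolution for non-separable denoisers is proved in \cite{bmn}. These asymptotic theories describe the limit of $p/d$, so they cannot distinguish $d$ from $d+o(d)$.

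\subsection{Analytical Considerations}
Eldar, Needell and Plan \cite{enp} showed that $d+1$ Gaussian measurements determine a fixed matrix; see also \cite{rwx}. These results give no efficient decoder. Bounding the cost of continuation by an average condition number is central to the work on complex polynomial systems \cite{bp}. Over the reals, Montanari and Subag \cite{ms} solve unplanted random systems of moderate degree in $N$ unknowns with $N-O(\sqrt{N\log N})$ equations.

We also borrow three techniques. The first is following a real solution curve through its turning points \cite{cmy}. The second is the Kac--Rice analysis of fixed points in estimation problems \cite{aw,fmm,msa}. The third is superbosonization \cite{lsz}, of which we prove the special case we need. Kac--Rice counts are usually evaluated up to subexponential factors. To resolve single measurements we cannot afford even a factor $m^{0.01}$, and most of our work goes into avoiding such losses.

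\section{Algorithm Derivation}\label{sec:alg}

\subsection{Basic Model}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The letters $c,C$ denote positive absolute constants. Throughout,
\begin{equation}\label{eq:stand}
1\le r<n\le m,\qquad r\le cm,\qquad p=d+k\le nm,\qquad k\ge0 .
\end{equation}
Except in Theorem~\ref{thm:fail}, $X_0$ is an arbitrary fixed matrix with nonzero singular values $s_1\ge\dots\ge s_r$. We observe
\[
b=\A(X_0)+\sigma w',
\]
where $\sigma\ge0$ and the entries of $\A$ and $w'$ are independent $\mathcal N(0,1)$. Running times count real arithmetic operations, singular value decompositions and random draws.

Put $y_+=\sqrt m+\sqrt n$. The shrinker of \cite{sn,gd} for unit noise is
\[
\eta_*(y)=\sqrt{y^2-2(m+n)+(m-n)^2/y^2},\qquad y\ge y_+ ,
\]
and zero below $y_+$. Fix a small absolute constant $\alpha$ and a nondecreasing $C^6$ piecewise polynomial $\chi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Set
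\[
\eta(y)=\chi\big((y/y_+-1)/\alpha\big)\,\eta_*(y).
\]
For a matrix $Y$, let $\eta(Y)$ apply $\eta$ to the singular values, and define
\[
D=\nabla\eta(Y),\qquad x=p-\tr D .
\]
Here $D$ is a symmetric operator on $\R^{n\times m}$.

We draw $w\sim\mathcal N(0,I_p)$ and add a variable multiple of it to the data. The unknowns are $\xi=(Y,\ell,\nu)$, where $\tau=e^\ell$ is a noise scale. The equations are
\begin{equation}\label{eq:F}
F(\xi)=\begin{pmatrix}\A^*z-x\,(Y-\eta(Y))\\ |z|^2-x^2\end{pmatrix}=0,
\qquad z=b/\tau+\nu w-\A(\eta(Y)).
\end{equation}
They say that $\tau\eta(Y)$ is an AMP fixed point for the data $b+\tau\nu w$. There is one more unknown than there are equations, so the solutions form curves.

\subsection{Update Rules}
The input includes a tolerance $\tau_1>0$. Start at $\tau_0=|b|+3\tau_1$. Let $\nu$ be the positive root of $|b/\tau_0+\nu w|=p$, and let $Y=\A^*(b/\tau_0+\nu w)/p$. Put $L=(m(2+|b|/\tau_1))^C$.

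At the current point let $v$ be a unit vector in $\ker dF(\xi)$. Its sign is chosen to decrease $\ell$ at the first step, and afterwards to have positive inner product with the previous $v$. The predictor and corrector steps are
\begin{equation}\label{eq:step}
\varrho=\frac{\min\{1,\sigma_{\min}(dF(\xi))\}}{L},\qquad
\xi'=\xi+\frac{\varrho v}{100},\qquad
\xi\leftarrow\xi'-dF(\xi)^\dagger F(\xi').
\end{equation}
Stop when $\ell\le\log\tau_1+1$ and return $\hat X=\tau\eta(Y)$. Neither $\tau$ nor $\nu$ needs to be monotone along the way. We call this procedure CARM, for \emph{Continuation for Affine Rank Minimization}.

\section{Properties of CARM}\label{sec:prop}

\subsection{Connections with Matrix Denoising}
Think of $Y$ as a noisy version of $X_0/\tau$, and write $Z=Y-X_0/\tau$. Let $\bar\sigma_i$ be the mean of the $i$-th singular value of a standard Gaussian $n\times m$ matrix. Define
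\[
\mu(Z)=\max_i\frac{|\sigma_i(Z)-\bar\sigma_i|}{\sqrt m},\qquad
\omega(y)=\frac{m}{m+y^2},\qquad
H=H(\tau)=m\sum_{i\le r}\omega(s_i/\tau),\qquad K=k+H .
\]
The first lemma says that shrinkage acts like $H$ additional measurements. Below, $\epsilon$ is a small absolute constant.

\begin{lemma}\label{lem:stab}
If $\mu(Z)\le50\epsilon$, then $\rank D\le d$, $\ cK\le x\le CK$, and $p-\tr D^2\ge cK$.
\end{lemma}

The second lemma turns the inequality $\tr D^2\le p$ into a bound on the Jacobian of \eqref{eq:F}.

\begin{lemma}\label{lem:det}
Let $W=\sum_{i\le q}a_ia_i^\top$ with $q\ge3$ and independent $a_i\sim\mathcal N(0,I_M)$. Let $x\ge1$ and $\Omega=W/x-I$. Let $D$ be a symmetric matrix with $\rank D\le q+1$, $\|D\|\le C_0$ and $\tr D^2\le x+\tr D+C_0$. If $U_1,U_2,U_3\in\R^{M\times j}$ and $\Gamma\in\R^{j\times j}$ have norm at most one and $j\le4$, then
\[
\E\left|\det\begin{pmatrix}I+\Omega D&\Omega U_1+U_2\\U_3^\top&\Gamma\end{pmatrix}\right|\le C(C_0)\,q!\,x^{2-q}e^x .
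\]
\end{lemma}

\textbf{\emph{Remarks:}} The constant does not depend on $q$ or $M$. In the Kac--Rice formula the factorial cancels exactly. What remains is an expectation in a Gaussian denoising problem, multiplied by a power of $K$ but by no power of the dimension.

\subsection{Convergence}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:stand}, $\tau_1\ge\sigma$, and $R:=2+|X_0|/\tau_1\le e^m$. There is an event $\mathcal E$ with
\[
\PP(\mathcal E)\ge1-C\exp\big(-c\min\{m,\ k+H(\tau_1)\}\big)
\]
on which CARM stops and returns a matrix of rank at most $r$ with
\[
|\hat X-X_0|\le4\sqrt p\,\tau_1 .
\]
Its running time $T$ satisfies $\E[T\,1_{\mathcal E}]\le(mR)^C$.
\end{theorem}

\textbf{\emph{Remarks:}} Nothing is assumed about the singular values of $X_0$. With $\tau_1=\sigma$ the error is $O(\sigma\sqrt p)$. For bounded $k$ this is the order attained by least squares on the true tangent space. The exponent in the running time is independent of $r$ and $k$.

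\subsection{Recovery at the Limit}
We now take $\sigma=0$. As usual for polynomial systems, an algorithm \emph{finds} a matrix if it outputs a point from which Newton's method converges quadratically to that matrix.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:stand}, $0<\delta<1/2$ and $m\ge m_0(\delta)$. Suppose that $r$ and a bound $\kappa$ with $s_1/s_r\le\kappa\le e^{\sqrt m}$ are given. There are randomized algorithms with the following properties.
\begin{enumerate}
\item[(a)] If $p=d$, one finds a list of solutions of \eqref{eq:rank} that contains $X_0$, with probability at least $1-\delta$.
\item[(b)] If $p\ge d+1$, one finds $X_0$ with probability at least $1-\delta$.
\item[(c)] If $p=d$, one finds a single matrix, which equals $X_0$ with probability at least $c$.
\end{enumerate}
The running time is $(m\kappa)^{C\log(1/\delta)}$ in (a) and (b), and $(m\kappa)^C$ in (c).
\end{theorem}

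\textbf{\emph{Remarks:}} The theorem extends to every $\A$ of full row rank whose row space is uniformly distributed, however ill-conditioned. This includes the correlated ensemble of \cite{xw}. Indeed, orthonormalize the rows, then multiply by a Haar orthogonal matrix and by the square root of an independent $p\times p$ Wishart matrix with $nm$ degrees of freedom. The result is Gaussian, and the same operations can be applied to $b$.

\subsection{Failure Case Analysis}
The constant in (c) cannot be replaced by $1-o(1)$. Let $\pi$ be the law on rank-$r$ matrices whose density with respect to surface measure is proportional to $e^{-|X|^2/2}$. Its nonzero singular values are distributed as those of an $r\times(n+m-r)$ Gaussian matrix. In particular $s_1/s_r\le2$ except with probability $Ce^{-cm}$.

\begin{theorem}\label{thm:fail}
Assume \eqref{eq:stand}, $n\ge m/2$, $p=d$, $\sigma=0$ and $X_0\sim\pi$. Let $P^*$ be the largest probability with which any decoder, efficient or not, returns $X_0$. Then
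\[
c\le P^*\le1-c .
\]
For $0<\delta<1/2$ and $m\ge m_0(\delta)$, an algorithm with running time $m^{C\log(1/\delta)}$ finds $X_0$ with probability at least $P^*-\delta$.
\end{theorem}

\textbf{\emph{Remarks:}} For $p<d$ the posterior has no atoms. So the optimal success probability is zero at $d-1$, intermediate at $d$, and one at $d+1$, and polynomial time suffices to approach it in each case. The proof confirms the explanation proposed in \cite{xw}. With probability bounded below there is a second solution, at relative distance $O(d^{-1/2})$, whose posterior weight is at least a constant times that of $X_0$.

\section{Conclusion}
For Gaussian measurements and ranks up to a constant fraction of the dimension, the algorithmic limit of rank minimization agrees with the information-theoretic limit down to the last measurement. The results concern CARM and do not establish the same behavior for BARM. We have not optimized the constants or the exponents. The value of $P^*$, the remaining range of ranks, and the analogue for matrix completion are left open.

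\section*{Appendix}
\setcounter{subsection}{0}
We fix $\alpha$ first, then $\epsilon$, and then the constant in \eqref{eq:stand}. Thus $r\le\epsilon m$, and $m$ is as large as we wish. Constants in terms written $O(\epsilon H)$ or $O(\epsilon m)$ do not depend on $\epsilon$. We use standard bounds for Gaussian matrices \cite{ds}. In particular $\bar\sigma_1\le y_+$, and a standard Gaussian matrix has $\mu\le\epsilon$ except with probability $Ce^{-cm}$. Write
\begin{gather*}
g(y)=y-\eta(y),\quad X=\eta(Y),\quad G=Y-X,\quad \Delta=X_0/\tau-X=G-Z,\\
B=I-D,\quad V=DG,\quad \rho=\ip G\Delta,\quad \rho'=\ip V\Delta .
\end{gather*}

\subsection{Proof of Lemma \ref{lem:stab} and Related Estimates}
The hypothesis of Lemma~\ref{lem:stab} implies
\begin{equation}\label{eq:op}
\|Z\|\le(1+\alpha)y_+ .
\end{equation}
We first draw some consequences of \eqref{eq:op} alone. Let $y_i$ be the singular values of $Y$ and $\omega_i=\omega(y_i)$. Weyl's inequality shows that $\eta$ vanishes near $y_j$ for $j>r$. It also gives $m\sum_{i\le r}\omega_i\asymp H$, with constants independent of $\alpha$. Since $\|G\|\le(1+3\alpha)y_+$ for every $Y$, we have $\|\Delta\|\le5\sqrt m$.

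Work in the singular bases of $Y$, with blocks split after index $r$. The derivative of the spectral map of a function $f$ acts by the following multipliers \cite{cst}:
\begin{equation}\label{eq:mult}
f'(y_i)\ \text{ on entry }(i,i),\qquad
\frac{f(y_i)}{y_i}\ \text{ on entries }(i,j),\ j>n,\qquad
\frac{f(y_i)\mp f(y_j)}{y_i\mp y_j}.
\end{equation}
The last two act on the symmetric and antisymmetric parts of the pair $(i,j),(j,i)$. Hence $\|D\|\le C$, and $D$ vanishes on the $22$ block, which has dimension $N_0=nm-d$. Write its other $d$ eigenvalues as $1-\beta_j$, and put $S_1=\sum\beta_j$ and $S_2=\sum\beta_j^2$. Then
\[
x=k+S_1,\qquad p-\tr D^2=k+2S_1-S_2 .
\]

For large $y/\sqrt m$, the function $yg(y)/m$ is analytic in $m/y^2$, uniformly in $n/m$. Consequently, for $f\in\{g,\eta'g\}$ and $\psi(s)=\sqrt s\,g(\sqrt s)$,
\begin{equation}\label{eq:scalar}
|f|\le Cy\omega,\quad |f'|\le C\omega,\quad |(\eta g)'|\le C\sqrt m\,\omega,\quad
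|\psi^{(j)}(s)|\le\frac{Cm^2}{(m+s)^{j+1}}\quad(j=1,2).
\end{equation}
For these two functions $f$, the multipliers on entry $(i,j)$ are therefore $O(\sqrt{\omega_i\omega_j})$, where $\omega_j=1$ for $j>n$.

\emph{Proof of Lemma~\ref{lem:stab}.} The $11$ block contributes $O(r\sum_{i\le r}\omega_i)=O(\epsilon H)$ to $S_1$ and $S_2$. The remaining eigenvalues are $\eta(y_i)/(y_i-\lambda)$, read as zero if $\eta(y_i)=0$. Here $i\le r$, and $\lambda$ runs over $m-n$ zeros and the numbers $\pm y_j$ with $j>r$.

We compare this multiset with the symmetrized Marchenko--Pastur measure of mass $m+n$. Its Stieltjes transform for $y\ge y_+$ is $g_*(y)=y-\eta_*(y)\ge(m+n)/y$. The Marchenko--Pastur law, the hypothesis on $\mu$ and rank-$r$ interlacing show that the two integrals of a test function $\phi$ differ by $O(\epsilon m)$, provided $|\phi|+\sqrt m|\phi'|\le1$ on $|\lambda|\le(1+\alpha)y_+$. This is uniform in $n/m$, as one sees by passing to subsequences.

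The even parts in $\lambda$ of $1-\eta(y)/(y-\lambda)$ and $1-\eta(y)^2/(y-\lambda)^2$ are $O(\omega(y))$ times such test functions. Thus $|S_1|\le CH$ and
\begin{equation}\label{eq:S}
S_1=\sum_{i\le r}(m+n-\eta g_*)(y_i)+O(\epsilon H),\qquad
2S_1-S_2=\sum_{i\le r}(m+n+\eta^2g_*')(y_i)+O(\epsilon H).
\end{equation}
Since $\eta_*\eta_*'\le y$, we have for $y>y_+$
\[
0\le-\eta_*^2g_*'\le\eta_*g_*=\tfrac12(y^2-\eta_*^2-g_*^2)\le m+n-\tfrac12g_*^2 .
\]
As $0\le\eta\le\eta_*$, every summand in \eqref{eq:S} is at least $m\omega_i/2$. \done

\begin{lemma}\label{lem:size}
Assume \eqref{eq:op}, and take gradients with respect to $Y$.
\begin{enumerate}
\item[(i)] $S_2$, $|B\Delta|^2$, $|BX|^2$, $|V|^2$, $|(\nabla V)\Delta|^2$, $\|\nabla V\|_*$ and $|\nabla x|^2$ are $O(H)$.
\item[(ii)] $\ip{\nabla x}\Delta$, $\ip{\nabla x}X$, $\ip G{BX}$ and $\ip\Delta{BX}+\rho'$ are $O(H)$.
\item[(iii)] $|\ip\Delta{B\Delta}|\le2|\rho|+2|\rho'|+C(H+H^{3/2})$.
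\end{enumerate}
\end{lemma}

\emph{Proof.} The matrices $V$, $BX$ and $V+BX$ are the spectral maps of $\eta'g$, $\eta g'$ and $(\eta g)'$, all of which vanish at $y_j$ for $j>r$. So \eqref{eq:scalar} bounds $|V|^2$, $|BX|^2$ and the last two quantities in (ii). The multiplier bound gives $S_2\le CH$. The multipliers of $\nabla V$ vanish on the $22$ block and are $O(\omega_i)$ for $i\le r<j$, so $\|\nabla V\|_*\le CH$.

Each row and column of $\Delta$ has norm at most $5\sqrt m$. This bounds $(\nabla V)\Delta$, and also $B\Delta$ outside the $22$ block, where $B\Delta$ equals $\Delta_{22}$. Split $M=X_0/\tau$ as $M_>+M_<$ at the singular value $\sqrt m$. Since $M_>=MM_>^\dagger M$ and $M$ agrees with $\Delta$ outside the $11$ block,
\[
|\Delta_{22}|\le\|\Delta\|^2|M_>^\dagger|+|M_<|\le C\sqrt H .
\]

With square brackets denoting divided differences, \eqref{eq:mult} gives
\[
x=p-nm+\sum_i\Big(g'(y_i)+(m-n)\frac{g(y_i)}{y_i}\Big)+2\sum_{i<j}\psi[y_i^2,y_j^2].
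\]
Terms whose indices all exceed $r$ are locally constant. Comparing $\psi''$ with the second derivative of $m^2/(m+s)$ gives $(\sqrt m+y_i)\,|\partial_i\psi[y_i^2,y_j^2]|\le C\omega_i\omega_j$. The corresponding bound for a single-index term is $Cm\omega_i$. Hence $\sum_i(\sqrt m+y_i)|\partial_ix|\le CH$ and $\max_i|\partial_ix|\le C\sqrt m$. The matrix $\nabla x$ is diagonal with entries $\partial_ix$, so (i) and (ii) follow.

If $H\ge c_0m$, then (iii) follows from $|\Delta||B\Delta|\le Cm\sqrt H$. Otherwise, for small $c_0$, the matrix $\Sigma=\diag(y_1,\dots,y_r)$ satisfies $\|Z\|\|\Sigma^{-1}\|\le1/2$. For $i\le r<j$ the multipliers of $B$ are $\mp y_j/y_i+O(\omega_i)$. Therefore
\[
\ip\Delta{B\Delta}=-2\ip{Y_{22}}{\Delta_{21}\Sigma^{-1}\Delta_{12}}+O(H).
\]
Because $X_0$ has rank $r$, we have $\Delta_{22}=\Delta_{21}(\Sigma-Z_{11})^{-1}\Delta_{12}$. Also $\|(\Sigma-Z_{11})^{-1}-\Sigma^{-1}\|_*\le C\sqrt m\,|\Sigma^{-1}|^2$. The inner product on the right is thus $\ip{Y_{22}}{\Delta_{22}}+O(H)=\ip{BG}\Delta+O(H)=\rho-\rho'+O(H)$. \done

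\subsection{A Strict Denoising Inequality}
Fix $\tau\ge\sigma$ and $t=1+u$ with $|u|\le4\epsilon$. The map
\[
Y\longmapsto Z_t=G-t\Delta=Y+u\eta(Y)-tX_0/\tau
\]
is a diffeomorphism with derivative $I+uD$. Let $\PP_t$ and $\E_t$ refer to the law under which $Z_t$ is standard Gaussian. On the convex set $\mathcal B=\{\|Z_t\|\le y_++100\epsilon\sqrt m\}$ we have $\|\Delta\|\le5\sqrt m$ and $\|Z-Z_t\|\le20\epsilon\sqrt m$, so \eqref{eq:op} holds there. Put $\varsigma=\sigma/\tau$ and $\bar H=H+\varsigma^2+m^{-4}$.

\begin{lemma}\label{lem:gauss}
If $K\ge1$, then for each fixed $j\ge1$
\[
\E_t\big[(|\rho|+|\rho'|)^j1_{\mathcal B}\big]^{1/j}\le C_j(\bar H^{1/2}+H),\qquad
\PP_t(\mathcal B,\ x-\rho\le cK)\le Ce^{-cK}.
\]
\end{lemma}

\emph{Proof.} We have $\nabla\rho=B\Delta-V$ and $\nabla\rho'=(\nabla V)\Delta-DV$. By Lemma~\ref{lem:size}, the functions $\rho,\rho',x$ are $C\sqrt H$-Lipschitz in $Z_t$ on $\mathcal B$. They are bounded everywhere by polynomials in $m$ and $|Z_t|$. Replacing them by Lipschitz extensions, or restricting to $\mu(Z_t)\le\epsilon$, therefore changes their means by $O(e^{-cm})$. We suppress such terms. By Gaussian concentration it suffices to prove
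\begin{equation}\label{eq:means}
|\E_t\rho|+|\E_t\rho'|\le CH,\qquad \E_t(S_1-\rho)\ge cH .
\end{equation}

Since $t\Delta=G-Z_t$, Gaussian integration by parts gives
\[
t\,\E_t\rho'=\E_t\big[\ip VG-\tr(\nabla V(I+uD)^{-1})\big]=O(H),\qquad
t\,\E_t\rho=\E_t\big[|G|^2-\tr(B(I+uD)^{-1})\big].
\]
The last trace is $N_0+\sum\beta_j/(t-u\beta_j)=N_0+S_1+O(\epsilon H)$. Also $|G|^2=Q+\sum_{i\le r}g(y_i)^2$, where $Q$ is the squared distance from $Y_t=tX_0/\tau+Z_t$ to the matrices of rank at most $r$. By \eqref{eq:S},
\begin{equation}\label{eq:sure}
\E_t(t\rho-S_1)=\E_tQ-N_0+\E_t\sum_{i\le r}\vartheta(y_i)+O(\epsilon H).
\end{equation}
Here $\vartheta=(\eta-\eta_*)^2-(m-n)^2/y^2$ for $y\ge y_+$, and $\vartheta=y^2-2(m+n)$ for $y<y_+$. With constants independent of $\alpha$,
\begin{equation}\label{eq:theta}
-Cm\omega\le\vartheta\le C\alpha m\omega-\frac{(m-n)^2}{\max(y,y_+)^2}.
\end{equation}

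For square matrices the strict gain must come from $Q$. Rotate so that $X_0$ is supported on the first $r$ rows, and then diagonalize these rows of $Y_t$. This gives
\[
Y_t=\begin{pmatrix}T&0\\N_1&N_2\end{pmatrix},
\]
where $N_1,N_2$ are standard Gaussian and independent of the diagonal matrix $T$. Projecting off the first $r$ columns yields
\[
\E_tQ\le N_0-(m-r)\,\E\tr\big[N_1^\top N_1(T^2+N_1^\top N_1)^{-1}\big].
\]
If $n\ge m/2$, then with probability at least $1/2$ we have $mI/10\preceq N_1^\top N_1\preceq4mI$ and $T_{ii}\le ts_i/\tau+3\sqrt m$. Hence $\E_tQ\le N_0-cH$ in that case, with $c$ independent of $\alpha$. In every case $\E_tQ\le N_0$.

For a lower bound let $P$ project onto the last $n-r$ left singular vectors of $Y_t$. Then
\[
Q\ge\tr(P_{22}N_2N_2^\top)\ge|N_2|^2-\|N_2\|^2\tr P_{11}.
\]
Since $\|PtX_0/\tau\|\le2\|Z_t\|$, we have $\tr P_{11}\le\sum_i\min\{1,C\|Z_t\|^2\tau^2/s_i^2\}$. So $\E_tQ\ge N_0-CH$.

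If $n<m/2$, the last term of \eqref{eq:theta} supplies the gain instead. For small $\alpha$ and then small $\epsilon$, the quantity \eqref{eq:sure} thus lies in $[-CH,-cH]$. This proves \eqref{eq:means}. \done

\subsection{Proof of Lemma \ref{lem:det}}
\emph{Step 1: a second moment.} We show that for every real $D$, symmetric or not, and every $q\ge1$,
\begin{equation}\label{eq:second}
\E\det(I+\Omega D)^2\le\tfrac12\,q!\,(q+2)!\,x^{-2q}\exp\big(2x+4(|D|^2-\tr D-x)_+\big).
\end{equation}
By continuity assume that $I-D$ is invertible. Put $\mathcal D=\diag(D,D^\top,D,D^\top)$ and $\mathcal T=\mathcal D(I-\mathcal D)^{-1}/x$. Let $J$ be the skew $4\times4$ matrix whose only nonzero upper entries are $J_{12}=J_{34}=1$. Then $(J^{-1}\otimes I)\mathcal T$ is skew.

Take four vectors $\psi_1,\dots,\psi_4$, each consisting of $M$ anticommuting generators. For skew $Q$ and symmetric $W$, write $[Q,W]=\sum_{i<j}Q_{ij}\psi_i^\top W\psi_j$. The coefficients of $e^{[Q,W]}$ are the principal Pfaffians of $Q\otimes W$. For skew matrices $A_1,A_2$ one has $(\sum_I\Pf(A_1)_I\Pf(A_2)_I)^2=\det(I+A_1A_2^\top)$, a consequence of the Pfaffian summation formula \cite{st}. So there is a linear functional $\Lambda$ on the exterior algebra with $\Lambda(1)=1$ and
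\[
\Lambda(e^{[Q,W]})^2=\det\big(I+(QJ^{-1}\otimes W)\mathcal T\big).
\]
Taking $Q=J$ gives $\det(I+\Omega D)^2=\det(I-D)^2\Lambda(e^{[J,W]})$.

Let $\Theta_{ij}=J_{ij}+\psi_i^\top\psi_j$; these elements commute. Wick's formula gives
\[
\E e^{[J,a_1a_1^\top]}=\Theta_{12}\Theta_{34}-\Theta_{13}\Theta_{24}+\Theta_{14}\Theta_{23}=\Pf\Theta,
\]
and hence $\E e^{[J,W]}=(\Pf\Theta)^q$. For $z\in\mathbb C^3$ define a skew matrix $Q$ by
\[
(Q_{12},Q_{13},Q_{14},Q_{23},Q_{24},Q_{34})=(z_1,z_2,z_3,\bar z_3,-\bar z_2,\bar z_1).
\]
Then $QQ^*=|z|^2I$. Write $Q\cdot\Theta=\sum_{i<j}Q_{ij}\Theta_{ij}$. For standard complex Gaussian $z$ we have $\E e^{Q\cdot\Theta}=e^{\Pf\Theta}$ and $\E|z|^{2q}=(q+2)!/2$. Comparing terms of degree $2q$ in $\Theta$ gives
\[
(\Pf\Theta)^q=\tfrac12\,q!\,(q+2)!\ \E\big[\zeta^{-2q}e^{\zeta Q\cdot\Theta}\big],
\]
where now $z$ is uniform on the unit sphere and $\zeta$ is uniform on the circle $|\zeta|=x$.

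The matrix $U=\zeta QJ^{-1}/x$ is unitary, and $\zeta Q\cdot J=x\tr U/2$. Therefore
\[
\big|\det(I-D)^2\Lambda(e^{\zeta Q\cdot\Theta})\big|=e^{x\operatorname{Re}\tr U/2}\,\big|\det\big(I+((U-I)\otimes I)\mathcal D\big)\big|^{1/2}.
\]
Put $\beta=\operatorname{Re}\tr(I-U)=|U-I|^2/2\in[0,8]$. The inequality $|\det(I+E)|\le\exp(\operatorname{Re}\tr E+|E|^2/2)$ bounds the right side by $\exp(2x+\frac\beta2(|D|^2-\tr D-x))$. This proves \eqref{eq:second}.

\emph{Step 2: borders.} Call the bordered determinant $f(W)$. Column operations remove $U_2$, replacing $U_1$ by $U_1-DU_2$ and $\Gamma$ by $\Gamma-U_3^\top U_2$. Now replace $\Gamma$ by $\Gamma+\lambda I$. The determinant is a polynomial of degree at most $j$ in $\lambda$, and for $\lambda=3,\dots,3+j$ it equals
\[
\det(\Gamma+\lambda I)\det(I+\Omega D'),\qquad D'=D-U_1(\Gamma+\lambda I)^{-1}U_3^\top .
\]
Both $\tr D'-\tr D$ and $|D'|^2-|D|^2$ are bounded. Interpolation at $\lambda=0$ and \eqref{eq:second} give, for any fixed $j$,
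\begin{equation}\label{eq:border}
\E f(W)^2\le C\,q!\,(q+2)!\,x^{-2q}e^{2x}.
\end{equation}

\emph{Step 3: removing a factor $q$.} Only the span of the ranges of $D,U_1,U_3$ matters, so assume $M\le q+9$. Let $W_{00}$ be the leading block of $W$ of order $M_0=\min(M,q-2)$, and let $\phi=\det W_{00}$. With subscripts indicating degrees of freedom, $\E_q\phi=q!/(q-M_0)!$.

The block $W_{00}$, the Gaussian matrix $W_{00}^{-1/2}W_{01}$ and the Schur complement of $W_{00}$ are independent. The last is Wishart with $q-M_0$ degrees of freedom. Tilting the law by $1/\phi$ lowers the degrees of freedom of $W_{00}$ to $q-2$ and changes nothing else. Under the tilted law, therefore, $W=W'+E^\top E$. Here $W'$ is Wishart with $q-2$ degrees of freedom, and $E$ is an independent $2\times(M-M_0)$ Gaussian matrix padded with zeros.

The term $E^\top E$ can be represented by two more border rows and columns of norm $O(1+|E|)$. Since $M-M_0\le11$, the moments of $|E|$ are bounded. Cauchy--Schwarz and \eqref{eq:border} for $q-2$ now give
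\[
(\E|f|)^2\le\E\phi\ \E\frac{f^2}{\phi}=\frac{\E_q\phi}{\E_{q-2}\phi}\,\E f(W'+E^\top E)^2\le Cq(q-1)\,(q-2)!\,q!\,x^{4-2q}e^{2x}.
\]
This is the claimed bound. \done

\subsection{Proof of Theorem \ref{thm:main}}
We may assume that $K_1=k+H(\tau_1)$ exceeds a large constant. We show that the curve through the starting point cannot leave a certain region before it reaches $\tau=\tau_1$.

\emph{Step 1: the region.} Introduce two further unknowns $\gamma,\gamma'$, and put
\[
\bA=(\A,w,w'),\qquad\bD=(\Delta,\nu,\varsigma),\qquad\bG=(G,\gamma,\gamma'),\qquad\bZ=\bG-\bD .
\]
Then $\bA$ is a standard Gaussian $p\times N$ matrix with $N=nm+2$, and $z=\bA\bD$. Extend $D$ by zero to $\R^N$ and keep $B=I-D$. In the coordinates $(\bZ,\ell,\nu)$ consider $\bF=(F_1,F_2)$, where
\[
F_1=\bA^\top\bA\bD-x\bG,\qquad F_2=\ip\bG\bD-x .
\]
We have $|z|^2-x^2=\ip\bD{F_1}+xF_2$. So for $x>0$ the system $\bF=0$ is equivalent to \eqref{eq:F} together with $\gamma=\ip wz/x$ and $\gamma'=\ip{w'}z/x$.

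Put $\theta=\sqrt p/|\bD|$, and let $\U$ be the deterministic open set
\[
\mu(Z)<50\epsilon,\qquad|\theta-1|<3\epsilon,\qquad\nu>1,\qquad0<\ell-\log\tau_1<2m .
\]
On $\U$ we have $x\ge1$ by Lemma~\ref{lem:stab}. Let $\U_\mu$, $\U_\theta$ and $\U_\nu$ be the subsets where $\mu(Z)>40\epsilon$, $|\theta-1|>2\epsilon$ and $\nu<2$, respectively. Let $\mathcal C$ be the set of zeros of $\bF$ at which $d\bF$ is onto, with arc length $ds$. Steps 2--4 prove
\begin{align}
\E\int_{\mathcal C\cap\U}\big(1+\sigma_{\min}(d\bF)^{-1}\big)\,ds&\le m^C,\qquad \E\int_{\mathcal C\cap\U_\mu}ds\le Ce^{-cm},\label{eq:crude}\\
\E\int_{\mathcal C\cap\U_\theta}|d\theta^{-2}|+\E\int_{\mathcal C\cap\U_\nu}|d\nu|&\le Ce^{-cK_1}.\label{eq:sharp}
\end{align}

\emph{Step 2: the Kac--Rice bound.} Write $\Jac E=\det(EE^\top)^{1/2}$, and let $\Psi\,ds$ be one of the above integrands. For open $\mathcal O\subset\U$,
\begin{equation}\label{eq:KR}
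\E\int_{\mathcal C\cap\mathcal O}\Psi\,ds\le\int_{\mathcal O}\E[\Psi\Jac d\bF\mid F_1=0]\ \mathrm p_{F_1}(0)\,\delta_0(F_2)\,d\bZ\,d\ell\,d\nu .
\end{equation}
Here $\mathrm p_{F_1}$ is the density of $F_1$. The constraint $F_2=0$ is deterministic. Integrating $\delta_0(F_2)$ over $\gamma$ means inserting a factor $1/\nu$ and setting
\begin{equation}\label{eq:gamma}
\gamma=(x-\rho-\gamma'\varsigma)/\nu .
\end{equation}
To justify \eqref{eq:KR}, insert a compactly supported cutoff and average the level of $F_1$ over a small ball. The coarea formula then gives equality. As the ball shrinks, apply the implicit function theorem and Fatou's lemma on the left. On the right apply dominated convergence, using the continuous density and conditional law computed next. Finally remove the cutoff.

Fix a point with $F_2=0$, and let $\bG'=\bA^\top\bA\bD/|\bA\bD|$. Its component along $\bD$ has the $\chi_p$ law, and its orthogonal component is an independent standard Gaussian vector. Moreover $\bA^\top\bA=\bG'\bG'^\top+W$, where $W$ is an independent Wishart matrix on $\bD^\perp$ with $p-1$ degrees of freedom. We have $\bA^\top\bA\bD=\ip{\bG'}\bD\bG'$, so $F_1=0$ means $\bG'=\bG$. The map $\bG'\mapsto\ip{\bG'}\bD\bG'$ has Jacobian $2x^N$ there. With $\varphi$ denoting standard Gaussian densities,
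\begin{equation}\label{eq:dens}
\mathrm p_{F_1}(0)=\frac{\varphi(\bG)}{2x^N}\,\frac{\sqrt{2\pi}\,(x/|\bD|)^{p-1}}{2^{p/2-1}\Gamma(p/2)} .
\end{equation}
Conditionally on $F_1=0$,
\[
dF_1=-(xI+\bG\bD^\top)(d\bG-W\,d\bD/x)+\bG\,dF_2 .
\]
So $d\bF$ is obtained from $\mathcal J=(d\bG-W\,d\bD/x,\ dF_2)$ by a row transformation of determinant $\pm2x^N$. The inverse transformation has norm at most $(m+|\gamma|+|\gamma'|)^C$.

\emph{Step 3: the determinant.} We claim that
\begin{equation}\label{eq:Pi}
\E_W[\Psi\Jac\mathcal J]\le\Pi\,|\bD|^{-2}(p-1)!\,x^{3-p}e^x .
\end{equation}
Here $\Pi=(m+|\gamma|+|\gamma'|)^C$ for the integrands in \eqref{eq:crude}. For those in \eqref{eq:sharp}, $\Pi=C\Pi_0\Pi_1^5$ with
\[
\Pi_0=K\bar H^{1/2}+|\rho|+|\rho'|+|\gamma'|\varsigma,\qquad\Pi_1=\Pi_0+\nu^2+|\gamma| .
\]
Put $\bM=(\Delta+X,0,\varsigma)$ and $\mathbf e=(0,1,0)$. Then
\[
d\bD=-D\,d\bZ-B\bM\,d\ell+\mathbf e\,d\nu,\qquad d\bG=d\bZ+d\bD,\qquad dx=\ip{\nabla x}{d\bZ-\bM\,d\ell}.
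\]
Let $P$ project onto $\bD^\perp$, and put $\Omega=W/x-I$ on that space. As columns use the directions $d\bZ\in\bD^\perp$, $d\bZ=\bD$, $-\partial_\ell$ and $\partial_\nu$. As rows use the $P$-component of the first block of $\mathcal J$, its inner product with $\bD$, and $dF_2$ minus that inner product. Then $\mathcal J$ becomes
\[
\begin{pmatrix}
I+\Omega PDP&-\Omega PB\bD&-\Omega PB\bM&-\Omega P\mathbf e\\
(PB\bD)^\top&\ip\bD{B\bD}&\ip\bD{B\bM}&\nu\\
-(P(V+\nabla x))^\top&-\ip{V+\nabla x}\Delta&\ip{B\bG-\nabla x}\bM&\gamma
\end{pmatrix}.
\]
One row and one column have been multiplied by $|\bD|$, which accounts for the factor $|\bD|^{-2}$ in \eqref{eq:Pi}.

For \eqref{eq:sharp}, $\Psi\Jac\mathcal J$ is the absolute determinant obtained by appending the row $d\nu$ or $d\theta^{-2}$. The first is $(0,0,0,1)$. The second is $2/p$ times the middle row above, minus $(0,2\theta^{-2},0,0)$. By Lemma~\ref{lem:size}, the vector $PB\bM$ and the scalar entries of its column are $O(\Pi_0)$. All other border vectors and scalars are $O(\Pi_1)$. Rescale the three border rows and three border columns, and apply Lemma~\ref{lem:det} with $q=p-1$. Its hypotheses hold by Lemma~\ref{lem:stab}, because compression by $P$ changes $\tr D$ and $\tr D^2$ by $O(1)$.

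For \eqref{eq:crude}, $\Jac\mathcal J$ is at most the sum of the absolute maximal minors, and $\Jac\mathcal J/\sigma_{\min}(\mathcal J)$ is at most the sum of those of one order less. Each is a determinant obtained by appending at most two unit rows and one unit column. Lemma~\ref{lem:det} applies again, and \eqref{eq:Pi} follows.

\emph{Step 4: reduction to denoising.} The duplication formula gives
\[
\frac{\sqrt{2\pi}\,(p-1)!}{2^{p/2-1}\Gamma(p/2)}\,|\bD|^{-p-1}=2\int_0^\infty t^pe^{-t^2|\bD|^2/2}\,dt,
\]
and at least half of this integral comes from $|t-\theta|\le\epsilon$. Combine this with \eqref{eq:dens}, \eqref{eq:Pi} and $\ip\bG\bD=x$. The coefficient of $\delta_0(F_2)$ in \eqref{eq:KR} is then at most
\[
4\Pi x^2\int_{|t-\theta|\le\epsilon}t^pe^{(1-t)x}\varphi(\bG-t\bD)\,dt .
\]
Change variables from $Z$ to $Z_t$. With $a=1-1/t$ the Jacobian is $t^d\prod_j(1-a\beta_j)$. Since $x=k+S_1$, the linear terms cancel in the expansion
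\[
\log\frac{t^pe^{(1-t)x}}{t^d\prod_j(1-a\beta_j)}=-\frac{a^2}2(k+2S_1-S_2)+O(|a|^3K)\le-c(t-1)^2K ,
\]
where we used Lemmas~\ref{lem:stab} and~\ref{lem:size}. Thus \eqref{eq:KR} is at most
\begin{equation}\label{eq:master}
C\int d\ell\int_{|t-1|\le4\epsilon}dt\ K^2e^{-c(t-1)^2K}\ \E_t\int_1^\infty1_{\mathcal O}\,1_{|t-\theta|\le\epsilon}\ \Pi\,\varphi(\gamma-t\nu)\,\frac{d\nu}\nu .
\end{equation}
Here $\gamma'\sim\mathcal N(t\varsigma,1)$ is independent of $Z_t$, and $\gamma$ is given by \eqref{eq:gamma}. On $\U$ we have $Z_t\in\mathcal B$ and $\nu\le2\sqrt p$.

The first bound in \eqref{eq:crude} is now immediate. The second holds because $\mu(Z_t)>20\epsilon$ on $\U_\mu$.

On $\U_\theta$ we have $|t-1|\ge\epsilon$. The $\nu$-integral is at most $C\Pi_0(K+\Pi_0)^C$, and by Lemma~\ref{lem:gauss} its mean on $\mathcal B$ is at most $C\bar H^{1/2}K^C$. On $\U_\nu$, Lemma~\ref{lem:gauss} shows that $\gamma\ge cK$ outside an event of probability $Ce^{-cK}$, and then $\varphi(\gamma-t\nu)\le Ce^{-cK}$. By H\"older's inequality, both terms of \eqref{eq:sharp} are at most
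\[
C\int\bar H^{1/2}e^{-cK}d\ell\le Ce^{-cK_1/2}\int(H^{1/2}+\varsigma+m^{-2})\,e^{-cH/2}\,d\ell .
\]
The last integral is bounded. Indeed, the range has length $2m$ and $\int\varsigma\,d\ell\le1$. The part where $H>m/2$ is exponentially small. Where $H\le m/2$ we have $dH/d\ell\ge H$, so the term $H^{1/2}$ contributes at most $\int_0^\infty H^{-1/2}e^{-cH/2}dH$. This proves \eqref{eq:sharp}.

\emph{Step 5: the curve reaches $\tau_1$.} Except with probability $Ce^{-cm}$, we have
\[
\|\bA\|\le3m,\qquad \big||w|/\sqrt p-1\big|\le\epsilon,\qquad\mu(\A^*w/|w|)\le\epsilon,\qquad\tfrac12\le\frac{|b|}{\sqrt{p(|X_0|^2+\sigma^2)}}\le2 .
\]
The starting point then satisfies $|Z-\A^*w/|w||\le C$ and $\theta=|w|/\sqrt p+O(1/p)$. It lies in $\U$ and outside $\U_\mu\cup\U_\theta\cup\U_\nu$.

At every point of $\overline\U$ with $\tau=\tau_0$, the map $\eta$ vanishes near $Y$, so $x=p$. The quadratic $|b/\tau_0+\nu w|^2=p^2$ has exactly one positive root, and that root is simple. Hence the starting point is the only zero of $\bF$ in $\overline\U$ at this level, and $\mathcal C$ crosses the level transversally there.

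Follow $\mathcal C$ from this point into $\U\cap\{\tau<\tau_0\}$ for as long as possible. By \eqref{eq:crude} the arc almost surely has finite length, so it has an endpoint. The endpoint is regular, because $\sigma_{\min}(d\bF)$ is locally Lipschitz and its reciprocal is integrable along the arc. It therefore lies on the boundary. It is not at level $\tau_0$, by the uniqueness and transversality just shown. To reach any other face except $\tau=\tau_1$, the arc must cross $\U_\mu$, $\U_\theta$ or $\U_\nu$. That makes the corresponding integral in \eqref{eq:crude} or \eqref{eq:sharp} at least $c$. By Markov's inequality, the arc ends at $\tau_1$ on an event $\mathcal E$ of the stated probability.

\emph{Step 6: the updates follow the curve.} Return to the coordinates $\xi$. On $\mathcal E$, the derivative $dF$ is $L$-Lipschitz within distance one of the arc, since $\eta(Y)$ has polynomially bounded derivatives up to order three there. So $\varrho$ in \eqref{eq:step} is locally $1$-Lipschitz.

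Suppose that $\xi$ is within $\varrho/1000$ of the arc. On the ball of radius $\varrho/10$ about $\xi$ we have $\|dF(\xi)^\dagger(dF-dF(\xi))\|\le1/10$. In this ball the arc is thus a graph over the direction $v$ with slope at most $1/9$. It meets the hyperplane $\xi'+v^\perp$ within $\varrho/400$ of $\xi'$, and the corrector divides this distance by ten. The hypothesis and the orientation are preserved, and we have advanced by at least $c\varrho$ along the arc.

The number of steps is therefore $O(1+\int ds/\varrho)$. By the identities in Step 1, arc lengths and least singular values for $F$ are controlled by those for $\bF$ up to a factor $(mR)^C$. The time bound follows from \eqref{eq:crude}. Finally, on the arc $y_{r+1}\le(1+\alpha)y_+$ and $|\Delta|\le\sqrt p/(1-3\epsilon)$. The last iterate is within $1/L$ of the arc and has $\tau\le e\tau_1$, which gives the rank and error bounds. \done

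\subsection{Proof of Theorem \ref{thm:limit}}
Let $X$ now denote a rank-$r$ matrix, $S$ its diagonal matrix of nonzero singular values, $T_X$ its tangent space and $J_X=\A|_{T_X}$. In the singular bases of $X$, the nearby rank-$r$ matrices are
\begin{equation}\label{eq:chart}
\begin{pmatrix}S+h_{11}&h_{12}\\h_{21}&h_{21}(S+h_{11})^{-1}h_{12}\end{pmatrix},\qquad h\in T_X .
\end{equation}

\emph{Part (a).} Put $\underline s=|b|/(m^3\kappa)$. With probability $1-O(m^{-2})$ we have $\|\A\|\le3m$, $\underline s\le s_r/2$ and $\sigma_{\min}(J_{X_0})\ge2m^{-3}$, the last by \cite{ed}. Accept a rank-$r$ candidate $X$ if
\[
\sigma_r(X)\ge\underline s,\qquad\sigma_{\min}(J_X)\ge m^{-3},\qquad|\A(X)-b|\le m^{-10}\underline s .
\]
In the chart \eqref{eq:chart} the equations have a $Cm/\underline s$-Lipschitz derivative on $|h|\le\underline s/2$. By Kantorovich's theorem, Newton's method converges quadratically to a feasible rank-$r$ matrix within $3m^{-7}\underline s$ of $X$, and there is no other within $m^{-5}\underline s$. So duplicates can be removed, and distinct limits are at least $m^{-6}\underline s$ apart. Any candidate of rank at most $r$ within $m^{-12}\underline s$ of $X_0$ is accepted and has limit $X_0$. Almost surely no feasible matrix has smaller rank, by a dimension count \cite{enp}. Hence every limit solves \eqref{eq:rank}.

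It remains to produce a candidate close to $X_0$. We do so by guessing $k=\lceil C\log(1/\delta)\rceil$ additional measurements. Draw $k$ new Gaussian rows, and let $y\in\R^k$ be their unknown values at $X_0$. Let $\tau_1$ be the largest power of two below $m^{-14}\underline s$.

Suppose that $\mathcal N(0,\tau_1^2I)$ noise were added to $(b,y)$. By Theorem~\ref{thm:main} and Markov's inequality, CARM truncated after $(m\kappa)^C/\delta$ operations would give the desired candidate with probability at least $1-\delta/10$. Here we take a union bound over $\tau_1$, which has at most three possible values outside an exponentially unlikely event.

Now fix all the randomness except the noise in the last $k$ entries. With probability at least $1-\delta/5$, the set of values of these entries for which the run succeeds has $\mathcal N(y,\tau_1^2I)$-measure at least $1/2$. With high probability $|y|\le|b|/2$. The density of this measure relative to $\mathcal N(0,|b|^2I)$ is then at most $2(|b|/\tau_1)^k$. So among $C\delta^{-1}(|b|/\tau_1)^k$ independent guesses from the latter law, one succeeds with probability at least $1-\delta/5$. Running CARM on all of them proves (a).

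\emph{Part (b).} Apply (a), with $\delta/2$, to the first $d$ measurements. The next row is independent of the list. At each wrong member its residual is a centered Gaussian with standard deviation at least $m^{-6}\underline s$. By a union bound, all these residuals exceed $\underline s\,(m\kappa)^{-C\log(1/\delta)}$ with probability $1-\delta/2$. Refine the list to a higher accuracy and choose the smallest residual.

\emph{Part (c).} For $k=0$, Lemma~\ref{lem:stab} gives $c_1H\le x\le C_1H$ on $\U$. Fix a large constant $x_0$, and define $\tau_\pm$ by $H(\tau_-)=x_0/(2C_1)$ and $H(\tau_+)=2x_0/c_1$. Run the updates from $\tau_0=|b|$ with $L=(m\kappa)^C$, and stop when $x\le x_0$. The proof of Theorem~\ref{thm:main} applies with $\tau_1=\tau_-$. With probability at least $0.9$, the run stops in polynomial time at some $\tau\le\tau_+$, and $\|\hat X-X_0\|\le6\sqrt m\,\tau$.

Compute the list in (a) with $\delta=0.1$. Return a uniformly random member among those within operator distance $6\sqrt m\,\tau$ of $\hat X$, allowing for the rounding error. By Markov's inequality it suffices to show that the expected number of feasible rank-$r$ matrices $X\ne X_0$ with $\|X-X_0\|\le\rho_0:=13\sqrt m\,\tau_+$ is $O(1)$.

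Let $S$ refer to $X_0$. From $H(\tau_+)\le C$ we get $\rho_0|S^{-1}|\le C/\sqrt m$. All these $X$ therefore lie in the chart \eqref{eq:chart} at $X_0$, with $\|h\|\le2\rho_0$ and $\|X-X_0\|\le2\|h\|$. The derivative of the $22$ block has squared Frobenius norm at most $Cm\rho_0^2|S^{-1}|^2\le C$, so the area element is bounded.

Let $N_X$ be the component of $X-X_0$ normal to $T_X$. The identity $X_0=X_0X_0^\dagger X_0$ gives $|N_X|\le\|X-X_0\|^2|S^{-1}|$. Let $o_d$ be the area of the unit $d$-sphere. The Kac--Rice formula for the Gaussian field $\A(X-X_0)$ gives the expected number as
\[
\frac2{o_d}\int\frac{|N_X|\,dX}{|X-X_0|^{d+1}}\le\frac{C|S^{-1}|}{o_d}\int_{\|h\|\le2\rho_0}\frac{\|h\|^2\,dh}{|h|^{d+1}}=2C\rho_0|S^{-1}|\,\frac{o_{d-1}}{o_d}\,\E\|v\| ,
\]
where $v$ is uniform on the unit sphere of $T_{X_0}$. Since $o_{d-1}/o_d\le\sqrt d$ and $\E\|v\|\le C\sqrt{m/d}$, this is $O(1)$. \done

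\subsection{Proof of Theorem \ref{thm:fail}}
By the area formula, the posterior gives each feasible rank-$r$ matrix a mass $\mathsf w(X)\propto\pi(X)/|\det J_X|$. Thus $P^*=\E\max\mathsf w$. Theorem~\ref{thm:limit}(c) with $\kappa=2$ gives $P^*\ge c$. The list of Theorem~\ref{thm:limit}(a), run with $\delta/4$, misses an expected posterior mass of at most $\delta/2$. Choosing its member of largest weight, computed to relative accuracy $\delta/10$, succeeds with probability at least $P^*-\delta$.

For the upper bound, note that $(P^*)^2\le\E\sum_X\mathsf w(X)^2=\E\,\mathsf w(X_0)$. So it suffices to find, with probability at least $c$, a solution $X\ne X_0$ with $\mathsf w(X)\ge c\,\mathsf w(X_0)$.

Let $\A'$ consist of the first $d-1$ rows of $\A$, and let $a$ be the last row. By Sard's theorem and a dimension count, the rank-$r$ solutions of $\A'(X)=\A'(X_0)$ almost surely form a smooth curve that is a closed subset of $\R^{n\times m}$. Follow it from $X_0$ at unit speed in a random direction, obtaining $X(s)$ with velocity $v$. Put $J=\A'|_{T_X}$ and $f(s)=\ip a{X(s)}$. The field $(\Jac J)\,v$ is divergence free, being a cross product of gradients. Hence along the curve
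\begin{equation}\label{eq:weight}
\mathsf w\propto\frac{\varpi}{|f'|},\qquad\varpi=\frac{\pi}{\Jac J},\qquad\frac d{ds}\log\varpi=\dv v-\ip Xv=:\dv_\pi v .
\end{equation}

\emph{Derivatives at $s=0$.} By \eqref{eq:chart}, the second fundamental form is $\II(v,h)=v_{21}S^{-1}h_{12}+h_{21}S^{-1}v_{12}$. So $\|\II(v,\cdot)\|\le2\lambda$ with $\lambda=\|v\|\|S^{-1}\|$. The vector $v$ is uniform on the unit sphere of $T_X$ and independent of the singular values of $J$. It follows that $\sqrt d\,\lambda$ has a bounded second moment and that $\E|\ip Xv|\le1$. Because $n\ge m/2$, we also have $|\II(v,v)|\ge c/\sqrt d$ with probability at least $0.9$. For an independent standard Gaussian vector $g$, the variable $|J^\dagger g|^2$ has the law of a ratio $\chi^2_{d-1}/\chi^2_2$ of independent variables. Hence $\E|J^\dagger|\le C\sqrt d$.

Differentiating $\A'v=0$ and $|v|=1$ gives
\[
\nabla_hv=(I-J^\dagger\A')\II(v,h),\qquad\ddot v=(I-J^\dagger\A')\ddot v_N-|\dot v|^2v .
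\]
By \eqref{eq:chart}, the normal component here is $\ddot v_N=3\II(v,\dot v)-6v_{21}S^{-1}v_{11}S^{-1}v_{12}$.

Given $X$ and $J$, the restriction of $\A'$ to the normal space is standard Gaussian. So $\dv v$ is conditionally Gaussian with standard deviation at most $2\lambda|J^\dagger|$. Next, $|\dot v|^2=|\II(v,v)|^2(1+|J^\dagger g_1|^2)$ for a standard Gaussian $g_1$. Splitting $\ddot v_N$ along $\II(v,v)$ and its orthogonal complement gives another standard Gaussian $g_2$ with
\[
|\ddot v|\le(6\lambda|\dot v|+6\lambda^2)(1+|J^\dagger g_1|+|J^\dagger g_2|)+|\dot v|^2 .
\]
Consequently $c\le|\dot v(0)|\le C$ with probability at least $1/2$, and
\[
\E\,\Xi\le C,\qquad\text{where }\ \Xi=|\dv_\pi v|+\frac{|\ddot v|}{1+|\dot v|}.
\]

\emph{A short arc.} Fix a small constant $\beta<1$, and let $s^*$ be the first time at which $\int_0^s\Xi$ reaches $\beta$. The flow of $(X,v)$ is injective. Before time $s^*$ it distorts $\pi$ by a factor of at most $e$. Therefore
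\[
\beta\,\PP(s^*\le T)\le\int_0^T\E[\Xi(s)1_{s<s^*}]\,ds\le eT\,\E\,\Xi .
\]
Take $T=c\beta$. With probability at least $1/4$ we have $s^*>T$ and $c\le|\dot v(0)|\le C$. In that case $|\dot v(s)-\dot v(0)|\le C\beta$ on $[0,T]$, the arc has no self-intersection, and $\varpi$ varies along it by a factor of at most $e$.

\emph{The second solution.} The row $a$ is independent of this arc. As $v\perp\dot v$, the numbers $f'(0)$ and $f''(0)$ are independent Gaussians with variances of order one. With probability at least $cT$,
\[
-T/4\le f'(0)\le-T/8,\qquad1\le f''(0)\le2 .
\]
Given these two values, $\int_0^T|f''(s)-f''(0)|\,ds$ has mean at most $C\beta T$. For small $\beta$ it is below $T/100$ with probability at least $1/2$. Then $f$ initially decreases, while $f(T)>f(0)$. So $f(s)=f(0)$ for some $s\in(0,T)$, and there $|f'(s)|\le3T\le24|f'(0)|$. The matrix $X(s)$ is feasible and differs from $X_0$. By \eqref{eq:weight}, $\mathsf w(X(s))\ge\mathsf w(X_0)/(24e)$. \done

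\begin{thebibliography}{99}
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{dgm} D. L. Donoho, M. Gavish, and A. Montanari, ``The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising,'' \emph{Proc. Natl. Acad. Sci.}, vol. 110, 2013.
\bibitem{xw} B. Xin and D. Wipf, ``Exploring algorithmic limits of matrix rank minimization under affine constraints,'' arXiv:1406.2504, 2014.
\bibitem{mf} K. Mohan and M. Fazel, ``Iterative reweighted algorithms for matrix rank minimization,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{tw} J. Tanner and K. Wei, ``Normalized iterative hard thresholding for matrix completion,'' \emph{SIAM J. Sci. Comput.}, vol. 35, 2013.
\bibitem{wcxy} X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, ``Rank-optimal sample complexity of Riemannian Gauss--Newton for low-rank matrix recovery,'' arXiv:2611.01542, 2026.
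\bibitem{wz} A. Wagner and O. Zuk, ``Low-rank matrix recovery from row-and-column affine measurements,'' arXiv:1505.06292, 2015.
\bibitem{rg} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' \emph{Proc. Natl. Acad. Sci.}, vol. 115, 2018.
\bibitem{dmm} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol. 106, 2009.
\bibitem{sn} A. A. Shabalin and A. B. Nobel, ``Reconstruction of a low-rank matrix in the presence of Gaussian noise,'' \emph{J. Multivariate Anal.}, vol. 118, 2013.
\bibitem{gd} M. Gavish and D. L. Donoho, ``Optimal shrinkage of singular values,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{ssz} C. Sch\"ulke, P. Schniter, and L. Zdeborov\'a, ``Phase diagram of matrix compressed sensing,'' arXiv:1606.08496, 2016.
\bibitem{xmzk} Y. Xu, A. Maillard, L. Zdeborov\'a, and F. Krzakala, ``Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications,'' arXiv:2503.14121, 2025.
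\bibitem{bmn} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol. 9, 2020.
\bibitem{enp} Y. C. Eldar, D. Needell, and Y. Plan, ``Unicity conditions for low-rank matrix recovery,'' arXiv:1103.5479, 2011.
\bibitem{rwx} Y. Rong, Y. Wang, and Z. Xu, ``Almost everywhere injectivity conditions for the matrix recovery problem,'' arXiv:1707.09112, 2017.
\bibitem{bp} C. Beltr\'an and L. M. Pardo, ``Smale's 17th problem: Average polynomial time to compute affine and projective solutions,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{ms} A. Montanari and E. Subag, ``On Smale's 17th problem over the reals,'' arXiv:2405.01735, 2024.
\bibitem{cmy} S.-N. Chow, J. Mallet-Paret, and J. A. Yorke, ``Finding zeroes of maps: Homotopy methods that are constructive with probability one,'' \emph{Math. Comp.}, vol. 32, 1978.
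\bibitem{aw} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{fmm} Z. Fan, S. Mei, and A. Montanari, ``TAP free energy, spin glasses and variational inference,'' \emph{Ann. Probab.}, vol. 49, 2021.
\bibitem{msa} A. Montanari and B. Saeed, ``Topological trivialization in non-convex empirical risk minimization,'' arXiv:2602.14969, 2026.
\bibitem{lsz} P. Littelmann, H.-J. Sommers, and M. R. Zirnbauer, ``Superbosonization of invariant random matrix ensembles,'' \emph{Comm. Math. Phys.}, vol. 283, 2008.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{cst} E. J. Cand\`es, C. A. Sing-Long, and J. D. Trzasko, ``Unbiased risk estimates for singular value thresholding and spectral estimators,'' \emph{IEEE Trans. Signal Process.}, vol. 61, 2013.
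\bibitem{st} J. R. Stembridge, ``Nonintersecting paths, Pfaffians, and plane partitions,'' \emph{Adv. Math.}, vol. 83, 1990.
\bibitem{ed} A. Edelman, ``Eigenvalues and condition numbers of random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 9, 1988.
\end{thebibliography}
\end{document}
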